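# The structure of skew invex vector optimization problems with bounded sublevel sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems based on Minty variational-like inequalities often replace convexity by invexity with respect to a skew kernel. We show that this hypothesis leaves little room for nonconvexity. The kernel takes values in a tangent cone, which is Clarke's cone for convex or open feasible sets. Neither continuity of the kernel nor Condition C is assumed. On a closed bounded convex subset of a Banach space, a bounded locally Lipschitz map that is invex for a bounded skew kernel is cone convex. For locally Lipschitz skew invex problems on closed path connected subsets of $\mathbb R^n$ with a nonempty bounded sublevel set, any two nonempty sublevel sets satisfy $A+\operatorname{co}B=B+\operatorname{co}A$. If one of them is convex, for instance if one weighted sum of the objectives has a unique minimizer, then the feasible set and all the objectives are convex. These conclusions extend to compactly Lipschitz maps on reflexive spaces under weak closedness, weak semicontinuity and boundedness assumptions.

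*Keywords:* Vector optimization; Weak efficiency; Invexity; Skew kernel; Nonsmooth analysis

## 1. Introduction

Variational inequalities are a standard route to existence theorems in vector optimization. For convex problems, Giannessi [10] and Lee [14] described solutions by inequalities of Minty type. To reach nonconvex problems, the difference $x-y$ is replaced by a kernel $\eta(x,y)$, and convexity by Hanson's invexity [11]. Chen and Craven [5] obtained weakly efficient solutions in this way for differentiable data.

Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana [20] treated nonsmooth data in two settings: closed bounded convex subsets of reflexive spaces, and coercive problems in $\mathbb R^n$. Their Minty argument requires a *skew* kernel, that is, $\eta(x,y)=-\eta(y,x)$. This is a customary assumption in the subject (see also [1,19]). Since the purpose of the theory is to go beyond convexity, one would like to know which nonconvex problems it covers.

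Without skewness the class is very large. A differentiable function is invex exactly when its stationary points are global minimizers [3], and Martínez-Legaz [15] gave the corresponding criterion for a common kernel. Nishioka [17] has constructed kernels for many nonconvex functions, and Thoma, Shen and He [23] have studied the connectedness of their sublevel sets. Zălinescu [24] examined critically the hypotheses used in this literature. We know of no earlier result that derives convexity from skewness.

We study two problems.

1. A problem in Banach spaces:
$$\text{Minimize } f(x)\quad\text{subject to } x\in K, \tag{P1}$$
where $f:X\to Y$, $K\subset X$, and $Y$ is ordered by a cone $P$.

2. Its finite-dimensional case:
$$\text{Minimize } (f_1(x),\dots,f_p(x))\quad\text{subject to } x\in K\subset\mathbb R^n. \tag{P2}$$

Write $K_b=\{x\in K: f(x)\in b-P\}$ for the sublevel sets. Suppose that (P2) is skew invex in the sense of Definition 3, that $K$ is closed and path connected, and that some sublevel set is nonempty and bounded. Theorem 15 shows that
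$$K_a+\operatorname{co}K_b=K_b+\operatorname{co}K_a$$
for all nonempty sublevel sets, and that *the whole problem is convex as soon as one of them is convex*. Thus a single efficient value attained at only one point forces $K,f_1,\dots,f_p$ to be convex. Theorem 13 proves the same for (P1) in reflexive spaces, for compactly Lipschitz maps under weak closedness, weak semicontinuity and boundedness assumptions. Known variational criteria for convexity, such as [13,18], impose a convexity property on a whole family of linear perturbations. Here it is imposed on one set.

When $K$ is closed, bounded and convex, and $f$ and $\eta$ are bounded, skew invexity implies convexity in every Banach space (Theorem 8). In reflexive spaces this gives weakly efficient solutions with no weak continuity hypothesis.

Section 2 contains the definitions and tools. Sections 3 and 4 deal with (P1) and (P2), and the latter ends with examples that delimit the results. Conclusions are drawn in Section 5.

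## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $K\subset X$ is nonempty, and $P\ne Y$ is a closed convex cone with nonempty interior and dual cone $P^*$. For (P2), $P=\mathbb R^p_+$. A point $\bar x\in K$ is *weakly efficient* if $f(\bar x)\notin f(K)+\operatorname{int}P$. On a convex set, $f$ is *$P$-convex* if $\omega\circ f$ is convex for all $\omega\in P^*$.

The map $f$ and all real functions denoted by $\varphi$ are locally Lipschitz on an open set containing $K$. We write $\varphi^0(x;d)$, $\partial\varphi(x)$ and $T_K(x)$ for Clarke's directional derivative, generalized gradient and tangent cone [6]. Open balls are denoted by $B(x,r)$, and $h_A(u)=\sup_{x\in A}\langle u,x\rangle$ is the support function of $A$. Spaces $C(U,K)$ of continuous maps carry the uniform metric.

We use Ekeland's principle [8] in the following form. If $E$ is lower semicontinuous and bounded below on a complete metric space, then for every $x$ and $\varepsilon>0$ there is $x'$ that minimizes $E+\varepsilon\, d(\cdot,x')$ and satisfies $E(x')+\varepsilon\, d(x,x')\le E(x)$.

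**Definition 1** [4]. For $y\in K$, let $C_K(y)$ be the set of $d\in X$ with the following property. For every $\gamma>0$ there are $r>0$ and a continuous map $H:(K\cap B(y,r))\times[0,r]\to K$ such that
$$\|H(z,t)-z-td\|\le\gamma t. \tag{1}$$

**Proposition 2.** *Let $y\in K$.*

(a) *$C_K(y)$ is a closed convex cone contained in $T_K(y)$. The two cones coincide if $K$ is convex or open.*

(b) *Let $x\in K$. If $\eta(x,\cdot)$ is continuous and $z+t\eta(x,z)\in K$ for all $z\in K$, $t\in[0,1]$, then $\eta(x,y)\in C_K(y)$.*

(c) *Given $\varphi$, $d\in C_K(y)$ and $\gamma>0$, one can choose $r$ and $H$ so that, besides (1),*
$$\varphi(H(z,t))\le\varphi(z)+t\big(\varphi^0(y;d)+\gamma\big). \tag{2}$$

**Proof.** Closedness, positive homogeneity and the inclusion in $T_K(y)$ follow from the definitions. For a sum of two directions use $H_2(H_1(z,t),t)$. If $K$ is open, both cones equal $X$. If $K$ is convex, the map $z+t(x-z)$ shows that $K-y\subset C_K(y)$, and $T_K(y)$ is the closed cone generated by $K-y$.

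For (b), take $H(z,t)=z+t\eta(x,z)$. For (c), apply (1) with a smaller constant and compare $\varphi(H(z,t))$ with $\varphi(z+td)$ by the Lipschitz condition. □

**Definition 3.** A *skew kernel on $K$* is a map $\eta:K\times K\to X$ such that
$$\eta(x,y)=-\eta(y,x),\qquad \eta(x,y)\in C_K(y)\qquad(x,y\in K).$$
A function $\varphi$ is *skew invex* on $K$, with kernel $\eta$, if $\eta$ is a skew kernel and
$$\varphi(x)-\varphi(y)\ge\varphi^0(y;\eta(x,y))\qquad(x,y\in K).$$
The map $f$ is *skew $P$-invex* if the functions $\omega\circ f$, $\omega\in P^*$, are skew invex with a common kernel.

By Proposition 2, this is the invexity of [20, Definitions 5 and 6], with $\eta$ skew, whenever $K$ is convex, or open, or invex for a kernel that is continuous in each variable.

We call $f$ *compactly Lipschitz* if it is locally Lipschitz and the quotients $(f(y_k+t_kd)-f(y_k))/t_k$ have a norm convergent subsequence whenever $y_k\to y$, $t_k\downarrow0$ and $d\in X$. This is the only property we need of Thibault's class [22], which is used in [20]. When $\dim Y<\infty$, every locally Lipschitz map has it.

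Fix $e\in\operatorname{int}P$. The set $\Omega=\{\omega\in P^*:\omega(e)=1\}$ is weak\* compact. We use the usual nonlinear scalarization [9],
$$\varphi_b(x)=\max_{\omega\in\Omega}\omega(f(x)-b).$$
One has $\{x\in K:\varphi_b(x)\le c\}=K_{b+ce}$, and $\inf_K\varphi_b<0$ if and only if $b\in f(K)+\operatorname{int}P$.

**Proposition 4.**

(a) *If $\varphi$ is skew invex on $K$ with kernel $\eta$ and $c>\inf_K\varphi$, then $\eta$ is a skew kernel on $L=\{x\in K:\varphi(x)\le c\}$.*

(b) *If $f$ is compactly Lipschitz and skew $P$-invex, then every $\varphi_b$ is skew invex with the same kernel.*

**Proof.** (a) Let $x,y\in L$. If $\varphi(y)<c$, then $K$ and $L$ coincide near $y$. Otherwise choose $x_0\in K$ with $\varphi(x_0)<c$. For $\tau>0$, the vector $d=\eta(x,y)+\tau\eta(x_0,y)$ belongs to $C_K(y)$ and satisfies $\varphi^0(y;d)<0$. By (2), $d\in C_L(y)$. Let $\tau\downarrow0$.

(b) Put $d=\eta(x,y)$. Choose $y_k\to y$ and $t_k\downarrow0$ that realize $\varphi_b^0(y;d)$ and for which the difference quotients $q_k$ of $f$ converge to some $q$. Let $\omega_k\in\Omega$ attain the maximum defining $\varphi_b(y_k+t_kd)$, and let $\omega$ be a weak\* cluster point of $(\omega_k)$. Then $\omega(f(y)-b)=\varphi_b(y)$. The difference quotient of $\varphi_b$ is at most $\omega_k(q_k)$, so
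$$\varphi_b^0(y;d)\le\omega(q)\le(\omega\circ f)^0(y;d)\le\omega(f(x)-f(y))\le\varphi_b(x)-\varphi_b(y).\qquad\square$$

Let $s\ge0$, $u\in X^*$ and $\varepsilon\ge0$. With $\varphi$ understood, we say that $x\in K$ is *$\varepsilon$-stationary for $(s,u)$* if
$$s\varphi^0(x;d)-\langle u,d\rangle\ge-\varepsilon\|d\|\qquad(d\in C_K(x)).$$
For $\varepsilon=0$ we say *stationary*. By Proposition 2(c), $x$ is $\varepsilon$-stationary if it is a local minimizer on $K$ of $s\varphi-u+\varepsilon\|\cdot-x\|$.

**Lemma 5.**

(a) *If $x$ is $\varepsilon$-stationary for $(s,u)$, then it is stationary for some $(s,u')$ with $\|u'-u\|\le\varepsilon$.*

(b) *Let $\varphi$ be skew invex. If $x$ is stationary for $(s,u)$ and $y$ is $\varepsilon$-stationary for $(t,u)$, then*
$$(t-s)(\varphi(y)-\varphi(x))\le\varepsilon\|\eta(y,x)\|. \tag{3}$$

**Proof.** (a) The function
$$z\mapsto\inf_{d\in C_K(x)}\big[s\varphi^0(x;d)-\langle u,d\rangle+\varepsilon\|z-d\|\big]$$
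is sublinear and lies between $-\varepsilon\|z\|$ and $\varepsilon\|z\|$. By the Hahn–Banach theorem it has a linear minorant $w$. Take $u'=u+w$.

(b) Let $d=\eta(y,x)$. Then $d\in C_K(x)$ and $-d=\eta(x,y)\in C_K(y)$. Hence
$$s(\varphi(y)-\varphi(x))\ge\langle u,d\rangle,\qquad t(\varphi(x)-\varphi(y))\ge-\langle u,d\rangle-\varepsilon\|d\|.$$
Adding these inequalities gives (3). □

When $K$ is bounded and $\varphi$ is bounded on $K$, put
$$D=\sup_{x\in K}\|x\|,\qquad v(s,u)=\inf_{x\in K}\big[s\varphi(x)-\langle u,x\rangle\big].$$
The function $v$ is Lipschitz in $s$ and $D$-Lipschitz in $u$. The perturbations $s\varphi-u$ need not be invex. Nevertheless, the next lemma shows that each of their stationary points yields a supergradient of $v(\cdot,u)$, as a global minimizer would.

**Lemma 6.** *Let $\varphi$ be bounded and skew invex on a closed bounded set $K$. Assume one of the following:*

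(H1) *$\eta(\cdot,x)$ is bounded on $K$ for each $x\in K$;*

(H2) *$K$ is weakly compact and $\varphi$ is weakly lower semicontinuous on $K$.*

*If $x$ is $\varepsilon$-stationary for $(s,u)$, then*
$$v(t,u)\le v(s,u)+(t-s)\varphi(x)+2D\varepsilon\qquad(t\ge0). \tag{4}$$

**Proof.** By Lemma 5(a) we may assume $\varepsilon=0$. Let $t\neq s$ and take $r$ strictly between $s$ and $t$. There is a minimizing sequence $(y_k)$ of $r\varphi-u$ on $K$ such that $y_k$ is $\varepsilon_k$-stationary for $(r,u)$ and $\varepsilon_k\|\eta(y_k,x)\|\to0$. Under (H1) it comes from Ekeland's principle, and under (H2) we take an exact minimizer.

Since $t-r$ and $r-s$ have the same sign, (3) gives $\limsup_k(t-r)(\varphi(y_k)-\varphi(x))\le0$. Testing $v(t,u)$ at $y_k$, we obtain
$$v(t,u)\le v(r,u)+(t-r)\varphi(x).$$
Now let $r\to s$. □

The last tool is a deformation lemma of the kind used in nonsmooth critical point theory [4,7].

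**Lemma 7.** *Let $U$ be a compact metric space, $s\ge0$, $\delta>0$, $\ell\in C(U,X^*)$ and $\sigma\in C(U,K)$. Put $\Psi(a,x)=s\varphi(x)-\langle\ell(a),x\rangle$. Let $A\subset W\subset U$, with $A$ compact and $W$ open, and suppose that for no $a\in A$ is $\sigma(a)$ $\delta$-stationary for $(s,\ell(a))$.*

*Then there are an open set $V\supset A$ and, for all small $t>0$, maps $\sigma_t\in C(U,K)$ equal to $\sigma$ outside $W$, such that*
$$\|\sigma_t-\sigma\|_\infty\le2t,\qquad\Psi(a,\sigma_t(a))\le\Psi(a,\sigma(a))-\delta t\,\mathbf 1_V(a)\quad(a\in U).$$

**Proof.** We may assume $A\ne\emptyset$. For $a\in A$ there is a unit vector $d\in C_K(\sigma(a))$ with $s\varphi^0(\sigma(a);d)-\langle\ell(a),d\rangle<-\delta$. Proposition 2(c) gives $r_a$, $H_a$ and an open neighborhood $V_a\subset W$ of $a$ such that $\sigma(V_a)\subset B(\sigma(a),r_a/2)$ and
$$\|H_a(z,t)-z\|\le2t,\qquad\Psi(a',H_a(z,t))\le\Psi(a',z)-\delta t\quad(a'\in V_a).$$
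Cover $A$ by $V_{a_1},\dots,V_{a_N}$. Choose continuous functions $\theta_j\ge0$, with supports in $V_{a_j}$, whose sum is at most $1$ and equals $1$ on an open set $V\supset A$.

For $t<\min_jr_{a_j}/4$, set $\sigma^0=\sigma$ and
$$\sigma^j(a)=H_{a_j}(\sigma^{j-1}(a),t\theta_j(a))\quad(a\in V_{a_j}),$$
with $\sigma^j=\sigma^{j-1}$ elsewhere. The total displacement never exceeds $2t$, so these maps are well defined. They are continuous because $H_a(z,0)=z$. Take $\sigma_t=\sigma^N$. □

## 3. The problem (P1) in Banach spaces

We begin with closed bounded convex feasible sets. The proof compares a function with its convex envelope, a device familiar from viscosity solutions [2].

**Theorem 8.** *Let $K$ be a closed bounded convex subset of a Banach space, and let $f$ be bounded and skew $P$-invex on $K$. Assume either (H1), or (H2) for every $\omega\circ f$ with $\omega\in P^*$. Then $f$ is $P$-convex on $K$.*

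Condition (H1) is automatic if $K$ is an invex set, since then $y+\eta(x,y)\in K$. Condition (H2) is automatic if $\dim X<\infty$.

**Proof.** Let $\varphi=\omega\circ f$. After adding a constant, $0\le\varphi\le M$ on $K$. Define
$$g(x)=\sup_{u\in X^*}\big[\langle u,x\rangle+v(1,u)\big]\quad(x\in K),$$
and $g=+\infty$ outside $K$. This function is convex and lower semicontinuous, and $0\le g\le\varphi$ on $K$. Since $v(s,w)=sv(1,w/s)$,
$$\inf_K(sg-w)=v(s,w)\qquad(s>0,\ w\in X^*). \tag{5}$$

Fix $\theta\in(0,1)$ and $\varepsilon>0$. Ekeland's principle gives $z\in K$ that minimizes $\theta g-\varphi+\varepsilon\|\cdot-z\|$ on $K$ and satisfies
$$\sup_K(\varphi-\theta g)\le\varphi(z)-\theta g(z)+\varepsilon. \tag{6}$$
Compare $z$ with $z+\tau(x-z)$, use the convexity of $g$, and let $\tau\downarrow0$. This yields
$$\theta(g(x)-g(z))+\varphi^0(z;z-x)+\varepsilon\|x-z\|\ge0\qquad(x\in K).$$
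By the sum rule of convex analysis, there are $w\in\partial(\theta g)(z)$ and $u\in\partial\varphi(z)$ with $\|u-w\|\le\varepsilon$. In particular, $z$ is $\varepsilon$-stationary for $(1,w)$.

By (5),
$$v(\theta,w)=\theta g(z)-\langle w,z\rangle,\qquad v(1,w)\le g(z)-\langle w,z\rangle.$$
Lemma 6 therefore gives
$$(1-\theta)\varphi(z)\le v(1,w)-v(\theta,w)+2D\varepsilon\le(1-\theta)g(z)+2D\varepsilon.$$
Substituting in (6), we find
$$\sup_K(\varphi-\theta g)\le(1-\theta)M+\frac{2D\varepsilon}{1-\theta}+\varepsilon.$$
Let $\varepsilon\downarrow0$ and then $\theta\uparrow1$. It follows that $\varphi=g$ on $K$. □

**Corollary 9.** *Let $K$ be a closed bounded convex subset of a reflexive space. If $f$ is bounded and skew $P$-invex on $K$ and (H1) holds, then (P1) has a weakly efficient solution.*

**Proof.** For $\omega\in\Omega$, the function $\omega\circ f$ is continuous and convex on $K$. It attains its minimum, and every minimizer is weakly efficient. □

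In comparison with [20, Theorem 9], skewness and boundedness take the place of the continuity of $\eta$, the compact Lipschitz property and the convexity of the descent sets.

We now allow $K$ to be nonconvex or unbounded. The idea is to attach to a set a family of minimax values and to show that they do not change from one sublevel set to another.

Let $\mathcal U$ be the family of closed unit balls of finite-dimensional subspaces of $X^*$. For a nonempty weakly compact set $A\subset X$ and a continuous function $\beta:X^*\to\mathbb R$, define
$$\mu_U(A,\beta)=\inf_{\sigma\in C(U,A)}\ \max_{u\in U}\big[h_A(u)-\langle u,\sigma(u)\rangle-\beta(u)\big],$$
$$\mu(A,\beta)=\sup_{U\in\mathcal U}\mu_U(A,\beta),\qquad\kappa(A)=\mu(A,0).$$
Thus $\kappa(A)$ is the unavoidable error in maximizing linear functionals over $A$ by a continuous rule. Below, a point $z\in X$ is also regarded as a function on $X^*$.

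**Lemma 10.** *Let $A$ and $Q$ be nonempty weakly compact sets, with $Q$ convex.*

(a) *$\mu(A,h_A+h_Q-z)=\operatorname{dist}(z,A+Q)$ for every $z\in X$.*

(b) *$\operatorname{dist}(z,A)\le\kappa(A)\le\operatorname{diam}A$ for every $z\in\overline{\operatorname{co}}\,A$.*

(c) *$\kappa(A)=0$ if and only if $A$ is convex.*

**Proof.** (a) Denote the left side by $m$. The expression being maximized is $\langle u,z-\sigma(u)\rangle-h_Q(u)$, so constant maps $\sigma$ give $m\le\operatorname{dist}(z,A+Q)$.

For the converse, put
$$F_U(x)=\max_{u\in U}\big[\langle u,z-x\rangle-h_Q(u)\big].$$
The expression in brackets is concave in $u$. Given $\sigma\in C(U,A)$, Kakutani's fixed point theorem therefore provides $\bar u\in U$ that attains the maximum defining $F_U(\sigma(\bar u))$. Hence $\inf_AF_U\le m$.

Since $F_U$ is weakly lower semicontinuous, the sets $\{x\in A:F_U(x)\le m\}$ are nonempty and weakly compact. They decrease as $U$ increases, so they have a common point $x$. For this point,
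$$\operatorname{dist}(z-x,Q)=\sup_{U\in\mathcal U}F_U(x)\le m.$$

(b) The second inequality is immediate. For the first, take $Q=\{0\}$ in (a) and note that $h_A-z\ge0$.

(c) If $\kappa(A)=0$, then $A$ is convex by (b). Conversely, let $A$ be convex, $U\in\mathcal U$ and $\varepsilon>0$. Finitely many open sets $\{u:h_A(u)-\langle u,x_j\rangle<\varepsilon\}$, with $x_j\in A$, cover $U$. For a subordinate partition of unity $(\theta_j)$, the map $\sigma=\sum_j\theta_jx_j$ shows that $\mu_U(A,0)\le\varepsilon$. □

The following invariance property is the central step.

**Proposition 11.** *Let $\varphi$ be bounded, weakly lower semicontinuous and skew invex on a weakly compact set $K$. Let $S$ be its set of minimizers, and let $L=\{x\in K:\varphi(x)\le c\}$ with $c>\min_K\varphi$. Then, for every continuous $\beta$,*
$$\mu(K,\beta)=\mu(L,\beta)\le\mu(S,\beta).$$

**Proof.** We may assume that $\min_K\varphi=0$ and $\varphi\le M$ on $K$, with $M>0$. Fix $U\in\mathcal U$ and set
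$$m(s)=\inf_{\sigma\in C(U,K)}\ \max_{u\in U}\big[s\varphi(\sigma(u))-\langle u,\sigma(u)\rangle-v(s,u)-\beta(u)\big].$$
The function $m$ is finite and Lipschitz on $[0,\infty)$, and $m(0)=\mu_U(K,\beta)$.

*Step 1: $m$ is constant.* Otherwise there are $s_0,s_1>0$ with $\Delta=m(s_0)-m(s_1)>0$. Let $I$ be the closed interval between them, let $\nu$ be the sign of $s_1-s_0$, and put $\gamma=\Delta/(4|s_1-s_0|)$. Choose $k\ne0$ of sign $\nu$, and then $\delta>0$ and $\varepsilon>0$, so that
$$|k|<\min\Big\{s_0,s_1,\frac{\Delta}{8M}\Big\},\qquad\frac{2D\delta}{|k|}<\frac\gamma2,\qquad\varepsilon<\frac\Delta2,\qquad\varepsilon\Big(1+\frac{2M}\delta\Big)<\frac\gamma2. \tag{7}$$

For $s\in I$ define the average
$$\tilde v(s,u)=\frac1k\int_s^{s+k}v(r,u)\,dr.$$
Then $|\tilde v-v|\le\Delta/8$. The derivative $\partial_s\tilde v(s,u)=(v(s+k,u)-v(s,u))/k$ is jointly continuous and takes values in $[0,M]$.

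On the complete metric space $I\times C(U,K)$ consider
$$E(s,\sigma)=\max_{u\in U}\big[s\varphi(\sigma(u))-\langle u,\sigma(u)\rangle-\tilde v(s,u)-\beta(u)\big]+\gamma|s-s_0|. \tag{8}$$
This function is lower semicontinuous and bounded below, and
$$\inf E(s_1,\cdot)\le\inf E(s_0,\cdot)-\Delta/2.$$
Ekeland's principle gives $(s,\sigma)$ with $E(s,\sigma)\le\inf E+\varepsilon$ and
$$E(s',\sigma')\ge E(s,\sigma)-\varepsilon\big(|s'-s|+\|\sigma'-\sigma\|_\infty\big) \tag{9}$$
for all $(s',\sigma')$. Since $\varepsilon<\Delta/2$, we have $s\ne s_0$.

Put
$$q(u)=\nu\big(\varphi(\sigma(u))-\partial_s\tilde v(s,u)\big),$$
so that $|q|\le M$. If $\sigma(u)$ is $\delta$-stationary for $(s,u)$, then (4) with $t=s+k$ gives
$$q(u)\ge-2D\delta/|k|>-\gamma/2.$$
Lemma 7 therefore applies with $\ell(u)=u$, $W=U$ and $A=\{u\in U:q(u)\le-\gamma/2\}$.

For small $\tau>0$, take $s'=s-\nu\tau\in I$ and $\sigma'=\sigma_t$ with $t=M\tau/\delta$. Since $\sigma(U)$ is norm compact, $\varphi\circ\sigma'\to\varphi\circ\sigma$ uniformly as $\tau\downarrow0$. The bracket in (8) thus changes by
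$$\Psi(u,\sigma'(u))-\Psi(u,\sigma(u))-\tau q(u)+o(\tau),$$
uniformly in $u$. On $A$ this is at most $-M\tau+M\tau+o(\tau)$. Outside $A$ it is at most $\gamma\tau/2+o(\tau)$. The last term of (8) decreases by $\gamma\tau$. Consequently
$$E(s',\sigma')\le E(s,\sigma)-\gamma\tau/2+o(\tau).$$
As $|s'-s|+\|\sigma'-\sigma\|_\infty\le(1+2M/\delta)\tau$, this contradicts (7) and (9).

*Step 2: comparison with $L$.* Define $m_L$ in the same way as $m$, with $L$ in place of $K$. By Proposition 4(a) and Step 1, $m_L$ is constant and equal to $\mu_U(L,\beta)$.

If $sc>2D$ and $u\in U$, the infima of $s\varphi-u$ over $K$ and over $L$ coincide. Moreover, if $\sigma$ takes a value outside $L$, the maximum in the definition of $m(s)$ is at least $sc-2D-\max_U|\beta|$. For large $s$ this exceeds $m(s)+1=m(0)+1$, so such maps may be discarded. Hence $m(s)=m_L(s)$ for large $s$, and $\mu_U(K,\beta)=\mu_U(L,\beta)$.

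*Step 3: comparison with $S$.* For $u\in U$, the function $v(\cdot,u)$ is nondecreasing and bounded above by $-h_S(u)$. A minimizer $x_s$ of $s\varphi-u$ satisfies
$$\varphi(x_s)\le2D/s,\qquad v(s,u)\ge-\langle u,x_s\rangle.$$
The weak cluster points of $x_s$ as $s\to\infty$ belong to $S$. Thus $v(s,u)\uparrow-h_S(u)$, uniformly on $U$ by Dini's theorem. Testing $m(s)$ with maps $\sigma\in C(U,S)$ and letting $s\to\infty$, we obtain $m(0)\le\mu_U(S,\beta)$.

Taking suprema over $U$ completes the proof. □

One more lemma is needed for unbounded feasible sets.

**Lemma 12.** *Let $\varphi$ be skew invex on $K$, let $x_0$ minimize it, and let $c>\varphi(x_0)$. Suppose that $N\subset K$ is weakly compact and contains $x_0$, that $\varphi$ is weakly lower semicontinuous on $N$, and that $\{x\in N:\varphi(x)<c\}$ is norm open in $K$. Then there is $\delta>0$ such that $\varphi(x)<c$ whenever $x\in K$ is $\delta$-stationary for $(1,0)$.*

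**Proof.** Choose $\delta>0$ with $\varphi(x_0)+2\delta\operatorname{diam}N<c$. By Lemma 5(a), such a point $x$ is stationary for some $(1,u)$ with $\|u\|\le\delta$. Let $y$ minimize $\frac12\varphi-u$ on $N$. Comparison with $x_0$ gives $\varphi(y)<c$. Hence $y$ is a local minimizer on $K$, and so it is stationary for $(\frac12,u)$. By (3), $\varphi(x)\le\varphi(y)<c$. □

We can now prove the structure theorem for (P1).

**Theorem 13.** *Let $X$ be reflexive and $K$ weakly closed. Let $f$ be compactly Lipschitz, skew $P$-invex on $K$ and bounded on bounded subsets of $K$, with $\omega\circ f$ weakly lower semicontinuous on $K$ for every $\omega\in P^*$. Suppose that $K_{b_0}$ is bounded for some $b_0\in f(K)+\operatorname{int}P$. Then all sublevel sets are weakly compact, and the following hold.*

(i) *Any two nonempty sublevel sets satisfy*
$$K_a+\overline{\operatorname{co}}\,K_b=K_b+\overline{\operatorname{co}}\,K_a.$$

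(ii) *The number $\kappa(K_b)$ has the same value $\kappa_0$ for all $b\in f(K)+\operatorname{int}P$. Every nonempty sublevel set satisfies $\kappa_0\le\kappa(K_a)\le\operatorname{diam}K_a$.*

(iii) *If one nonempty sublevel set is convex, then $K$ is convex and $f$ is $P$-convex on $K$.*

**Proof.** Each $\varphi_b$ is weakly lower semicontinuous on $K$, and is skew invex by Proposition 4(b). The function $\varphi=\varphi_{b_0}$ attains a negative minimum at some point $x_0$ of the weakly compact set $K_{b_0}$. Take $\delta$ from Lemma 12 with $N=K_{b_0}$ and $c=0$.

For $x\in K$, Ekeland's principle gives a point $x'$ that is $\delta$-stationary for $(1,0)$ and satisfies $\delta\|x-x'\|\le\varphi(x)-\varphi(x_0)$. By Lemma 12, $x'\in K_{b_0}$. Since $\varphi$ is bounded above on each $K_b$, every $K_b$ is bounded, and hence weakly compact.

Let $a,b\in f(K)+\operatorname{int}P$, and choose $t$ so large that $te-a$ and $te-b$ belong to $P$. By Proposition 4(a), $\eta$ is a skew kernel on $K_{te}$. Applying Proposition 11 on this set, first to $\varphi_a$ and then to $\varphi_b$, we get
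$$\mu(K_a,\beta)=\mu(K_{te},\beta)=\mu(K_b,\beta) \tag{10}$$
for every continuous $\beta$.

(i) Take $\beta=h_{K_a}+h_{K_b}-z$ in (10). By Lemma 10(a), the two closed sets in (i) are at the same distance from every $z$, so they coincide.

For arbitrary nonempty $K_a$ and $K_b$, apply this to $a+re$ and $b+re$ and intersect over $r>0$. By weak compactness, the support functions of $K_{a+re}$ and $K_{b+re}$ decrease to those of $K_a$ and $K_b$. Their closed convex hulls therefore decrease to $\overline{\operatorname{co}}\,K_a$ and $\overline{\operatorname{co}}\,K_b$. Decreasing intersections of weakly compact sets commute with sums, and (i) follows.

(ii) The first assertion is (10) with $\beta=0$. If $K_a\ne\emptyset$ and $a\notin f(K)+\operatorname{int}P$, then $K_a$ is the set of minimizers of $\varphi_a$ on $K_{te}$ for large $t$. Proposition 11 gives $\kappa_0\le\kappa(K_a)$. The remaining inequality is Lemma 10(b).

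(iii) By (ii) and Lemma 10(c), $\kappa_0=0$ and $K_{te}$ is convex for all large $t$. Theorem 8 shows that $f$ is $P$-convex on these sets, and their increasing union is $K$. □

**Remark 14.** Under the hypotheses of Theorem 13, (10) and Lemma 10(a) give
$$\operatorname{dist}(z,K_b)=\mu(K_a,h_{K_b}-z)\qquad(a,b\in f(K)+\operatorname{int}P).$$
Thus each of these sublevel sets is determined by its closed convex hull and any other one of them. Moreover, by (ii) and Lemma 10(b), its Hausdorff distance from that hull is at most $\operatorname{diam}K_{f(x)}$ for every $x\in K$.

## 4. The problem (P2) in finite dimensions

Here the semicontinuity hypotheses hold automatically. It also suffices that any one nonempty sublevel set be bounded, even a set of solutions.

**Theorem 15.** *Let $K\subset\mathbb R^n$ be closed and path connected, and let $f_1,\dots,f_p$ be locally Lipschitz and skew invex on $K$ with a common kernel. Suppose that some sublevel set is nonempty and bounded. This holds, in particular, if the set of weakly efficient solutions is nonempty and bounded. Then all the conclusions of Theorem 13 hold.*

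*In particular, $K$ is convex and every $f_i$ is convex on $K$ if $K_{f(\bar x)}=\{\bar x\}$ for some $\bar x\in K$. This is the case when one nonnegative weighted sum of the $f_i$ has a unique minimizer on $K$.*

**Proof.** If $\bar x$ is weakly efficient, then so is every point of $K_{f(\bar x)}$. If $\bar x$ is the unique minimizer of a nonnegative weighted sum, then $K_{f(\bar x)}=\{\bar x\}$. It therefore suffices to show the following: if $K_b$ is nonempty and bounded, then $K_{b_0}$ is bounded for some $b_0\in f(K)+\operatorname{int}P$.

We may assume that $b\notin f(K)+\operatorname{int}P$. Then $\varphi=\varphi_b$ has minimum $0$, attained exactly on $K_b$. Choose $x_0\in K_b$, an open ball $B\supset K_b$, and $c>0$ such that $\varphi>c$ on $K\cap\partial B$. Take $\delta$ from Lemma 12 with $N=K\cap\overline B$.

Suppose that some $x_1\in K\setminus B$ satisfies $\varphi(x_1)\le c$. On the complete metric space of paths $\sigma:[0,1]\to K$ from $x_0$ to $x_1$, consider $J(\sigma)=\max\varphi\circ\sigma$. Every such path meets $\partial B$, so $J>c$. By Ekeland's principle, some $\sigma$ minimizes $J+\frac\delta3\|\cdot-\sigma\|_\infty$.

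The set $A$ on which $\varphi\circ\sigma$ attains its maximum lies in $W=(0,1)$. By Lemma 12, no point of $\sigma(A)$ is $\delta$-stationary for $(1,0)$. Lemma 7 gives paths $\sigma_t$ with the same endpoints and $\|\sigma_t-\sigma\|_\infty\le2t$. Outside the neighborhood $V$ of $A$, the function $\varphi\circ\sigma$ stays below $J(\sigma)$ by a fixed amount. Hence $J(\sigma_t)\le J(\sigma)-\delta t$ for small $t$, contrary to the choice of $\sigma$.

Thus $K_{b+ce}\subset B$, and we take $b_0=b+ce$. □

**Remark 16.** Theorem 15 covers the invex problems of [20, Corollary 14] whose feasible set is closed and path connected. The kernel used there is a skew kernel by Proposition 2(b). The coercivity condition imposed there gives a point $z_0$ such that, outside a compact set,
$$f_i(x)-f_i(z_0)\ge f_i^0(z_0;\eta(x,z_0))\ge-f_i^0(z_0;\eta(z_0,x))>0.$$
So $K_{f(z_0)}$ is bounded. Either such a problem is convex, or each of its efficient values is attained on a nonconvex set of diameter at least $\kappa_0>0$.

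On open sets there is a local statement that needs no boundedness assumption.

**Corollary 17.** *Let $f_1,\dots,f_p$ be skew invex with a common kernel on an open set $K\subset\mathbb R^n$. If $\bar x$ is an isolated point of $K_{f(\bar x)}$, then every $f_i$ is convex on a neighborhood of $\bar x$.*

**Proof.** Put $\varphi=\varphi_{f(\bar x)}$. Choose an open ball $B$ centered at $\bar x$, with $\overline B\subset K$, such that $\varphi>0$ on $\overline B\setminus\{\bar x\}$. For small $c>0$, the set $L=\{x\in B:\varphi(x)\le c\}$ is a compact neighborhood of $\bar x$. By Proposition 4(a), applied on $B$, the kernel is a skew kernel on $L$. Proposition 11 gives $\kappa(L)\le\kappa(\{\bar x\})=0$. Hence $L$ is convex, and Theorem 8 applies. □

For smooth data, a theorem of the alternative eliminates the kernel, as in [15]. The result is a criterion for ordinary convexity.

**Corollary 18.** *Let $f:\mathbb R^n\to\mathbb R^p$ be continuously differentiable, and suppose that there is $\bar x$ such that $f(x)\le f(\bar x)$ holds componentwise only for $x=\bar x$. Then all the $f_i$ are convex if and only if, for all $x,y\in\mathbb R^n$ and $\lambda,\lambda'\in\mathbb R^p_+$,*
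$$\sum_i\lambda_i\nabla f_i(x)=\sum_i\lambda_i'\nabla f_i(y)\quad\Longrightarrow\quad\langle\lambda-\lambda',f(x)-f(y)\rangle\le0. \tag{11}$$

**Proof.** By Farkas' lemma, (11) holds for the pair $x,y$ exactly when the system
$$f'(y)d\le f(x)-f(y)\le f'(x)d$$
has a solution $d$. For convex $f_i$, take $d=x-y$. Conversely, choose a solution for each unordered pair of distinct points, and set $\eta(x,y)=d$, $\eta(y,x)=-d$ and $\eta(x,x)=0$. This is a common skew kernel, and Theorem 15 applies. □

For $p=1$, the corollary says that a $C^1$ function on $\mathbb R^n$ with a unique minimizer is convex if and only if $\nabla f(x)=t\nabla f(y)$, with $0\le t<1$, always implies $f(x)\le f(y)$.

We finish with three scalar examples.

**Example 19** (the case $\kappa_0>0$ occurs). Let $g\in C^1(\mathbb R)$ vanish outside $[-1,1]$, with $g\not\equiv0$ and $|g'|\le1$. On $\mathbb R^2$ put
$$\varphi(x,y)=\max\{|x|-1,0\}+|y-g(x)|.$$
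This function is $1$-Lipschitz for the $\ell_1$ norm. If $a=(x,y)$ and $\varphi(a)>0$, let $d(a)=(0,\operatorname{sgn}(y-g(x)))$ when $y\ne g(x)$, and $d(a)=(\operatorname{sgn}x,0)$ otherwise. Then $\varphi^0(a;-d(a))=-1$. Hence $\varphi$ is skew invex, with
$$\eta(a,b)=-\eta(b,a)=(\varphi(a)-\varphi(b))\,d(a)\quad\text{if }\varphi(a)>\varphi(b),$$
and $\eta(a,b)=0$ if the values are equal. Its minimizers form the graph of $g$ over $[-1,1]$, which is compact and nonconvex.

**Example 20** (boundedness is needed). The function $\varphi(x,y)=y^2\exp x$ is not convex on $\mathbb R^2$, although its minimizers form a line. It is skew invex, since $\partial\varphi/\partial x=\varphi$. Indeed, take $\eta(a,b)=(\log(\varphi(a)/\varphi(b)),0)$ if both values are positive, $\eta(a,b)=-\eta(b,a)=(1,0)$ if $\varphi(a)>0=\varphi(b)$, and $\eta(a,b)=0$ if both vanish.

**Example 21** (the assumptions on $K$). Let $Z\neq\{0\}$ be a Hilbert space. In $Z\times\mathbb R^2$ put $\varphi(x,y,z)=z$ and
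$$K=\big\{(x,y,z):\ y\ge0,\ z\le1,\ y^2\le\min\{z,\,1-|\,\|x\|-1|\}\big\}.$$
This set is closed, bounded and path connected, and the minimizers of $\varphi$ form the convex set $\{(x,0,0):\|x\|\le2\}$. However, $K$ contains $(\pm x,1,1)$ for $\|x\|=1$ and does not contain $(0,1,1)$.

Let $Q$ be the convex set obtained by replacing $|\,\|x\|-1|$ with $\|x\|$ in the definition of $K$. Then $(w,0,0)+Q\subset K$ for every unit vector $w$. For $a=(x_a,y_a,z_a)\in K$ with $x_a\ne0$, put $\hat a=a-(x_a/\|x_a\|,0,0)\in Q$. Define
$$\eta(a,b)=\begin{cases}\hat a-\hat b,&\text{if }x_a\ne0\text{ and }x_b\ne0,\\(0,\,y_a-y_b,\,z_a-z_b),&\text{otherwise.}\end{cases}$$
This map is skew and satisfies the invexity inequality with equality. It remains to check tangency.

If $x_b\ne0$, then $\eta(a,b)=q-\hat b$ for some $q\in Q$, and we use $H(b',t)=b'+t(q-\hat b')$. If $x_b=0$, then $\eta(a,b)=(0,0,z_a-z_b)+y_a(0,1,0)$. For these two directions we send $(x,y,z)$, respectively, to
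$$\big(x,\ (1-t)y,\ z+t(z_a-z)\big)\quad\text{and}\quad\Big((\|x\|+\gamma t)\,\rho\big(\tfrac{x}{\gamma t}\big),\ y+t,\ \min\{z+\gamma t,1\}\Big).$$
Here $\rho$ maps $Z$ into its unit sphere and $\rho(x)=x/\|x\|$ for $\|x\|\ge1$. The second point belongs to $K$ for $(x,y,z)$ near $b$ and small $t$, because $(y+t)^2\le y^2+\gamma t$. Its error in (1) is at most $4\gamma t$.

If $\dim Z=\infty$, then $\rho$ can be chosen continuous [12], and $\eta$ is a skew kernel. So "weakly closed" cannot be replaced by "closed" in Theorem 13(iii). If $Z=\mathbb R$, a discontinuous $\rho$ still gives $\eta(a,b)\in T_K(b)$. So, for general $K$, Theorem 15 fails if $C_K$ is replaced by $T_K$.

## 5. Conclusions

Skewness of the kernel enters the theory of Minty variational-like inequalities as a technical assumption, but it strongly restricts the geometry of the problem. On closed bounded convex sets, with bounded objective and kernel, skew invexity is convexity in every Banach space. Under the hypotheses of Theorems 13 and 15, any two nonempty sublevel sets become equal after the addition of convex sets, and one convex nonempty sublevel set makes the whole problem convex. In these settings, existence theorems based on skew invexity reach nonconvex problems only when every efficient value is attained on a nonconvex set. Example 19 shows that such problems exist.

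One question is left open. Let $K$ be a closed subset of a reflexive space, unbounded or nonconvex, and suppose that the sublevel sets are bounded and the kernel is bounded on bounded sets. We do not know whether skew invexity then guarantees a weakly efficient solution without any weak closedness or semicontinuity assumption.
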